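\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\KS}{\mathrm{KS}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathbb{J}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{hypothesis}{Random CSP Hypothesis}

\begin{document}

\title[Refuting Colorings of Random Regular Graphs]{Hardness of Refuting Colorings of Random Regular Graphs \\ up to Half the Kesten--Stigum Threshold, \\ under the Random CSP Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a randomized reduction from refuting random constraint satisfaction problems to refuting the colorability of the random regular graph $G_{n,d}$. Assume the random CSP hypothesis of Barak, Kindler and Steurer, for predicates over general finite alphabets. Then for every sufficiently large constant $d$, no polynomial-time algorithm refutes the $k$-colorability of $G_{n,d}$ once $k \ge \sqrt{2d}+O(d^{1/4})$. Under this hypothesis the Lov\'asz $\vartheta$ function is therefore optimal, up to a factor $2\sqrt2+o(1)$, among all efficiently computable lower bounds on the chromatic number of $G_{n,d}$, and refutation is hard up to $1/2-o(1)$ times the Kesten--Stigum threshold. For the disassortative block model at large degree, we obtain hardness of refutation up to a third of the Kesten--Stigum threshold for every number of groups. The reduction has linear blowup, so it also preserves exponential hardness. Its main ingredient is a pairwise independent distribution under which a vertex holding two candidate colors can almost always use one of them.
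\end{abstract}

\maketitle

\section{Introduction}

A random graph can lack a coloring without there being any known way to demonstrate this efficiently. The chromatic number of the random $d$-regular graph $G_{n,d}$ is about $d/(2\ln d)$ when $d$ is a large constant~\cite{frieze-luczak}. The lower bound is a first moment calculation, and says nothing about the particular graph in front of us. How many colors can an efficient algorithm \emph{prove} to be necessary?

The best known answer comes from the spectrum. Hoffman's bound and Friedman's theorem~\cite{friedman} certify, with high probability, that
\begin{equation}
\label{eq:hoffman}
\chi(G_{n,d}) \ge 1+\frac{d}{2\sqrt{d-1}}-o(1) \approx \frac{\sqrt d}{2} \, .
\end{equation}
(Throughout, $d$ is fixed and $n\to\infty$ through even integers. An event holds \emph{with high probability} if its probability tends to $1$, and \emph{with positive probability} if its probability is eventually bounded away from $0$.) Banks, Kleinberg and Moore~\cite{bkm} showed that the Lov\'asz $\vartheta$ function improves on~\eqref{eq:hoffman} by at most an additive constant.

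The same question arises in community detection. For $k\ge2$ and $0\le\tau<1$, call a partition of the vertices into $k$ groups \emph{good} if at most a fraction $\tau/k$ of the edges lie within groups. Proper colorings are the case $\tau=0$. The Kesten--Stigum threshold of the corresponding disassortative block model on regular graphs is
\begin{equation}
\label{eq:ks}
d_\KS=\left(\frac{k-1}{1-\tau}\right)^2+1 \, ,
\end{equation}
and the spectrum refutes good partitions once $d$ exceeds roughly $4d_\KS$. Following predictions from statistical physics~\cite{decelle}, it was conjectured in~\cite{bkm} that refutation takes exponential time whenever $d<d_\KS$.

This conjecture concerns all algorithms, so at present one can only hope to derive it from a hardness assumption. The standard assumptions about refutation concern random constraint satisfaction problems (CSPs). They are Feige's hypothesis on random 3-SAT~\cite{feige} and its extension to general predicates by Barak, Kindler and Steurer~\cite{bks}. The latter asserts in particular that a predicate which supports a pairwise independent distribution is hard to refute at \emph{every} constant density. It mentions no graphs, eigenvalues or thresholds. Our purpose is to show that it nevertheless determines the refutation threshold for coloring up to a small constant factor.

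\medskip
\textbf{Main results.} We say that an algorithm \emph{refutes} a property in $G_{n,d}$ if it accepts $G_{n,d}$ with positive probability, and accepts each $n$-vertex graph having the property with probability at most $1/n$ over its own coins. The random CSP hypothesis is stated precisely in Section~\ref{sec:background}. We use it for predicates over large finite alphabets. Set
\[
k_d=\left\lceil \sqrt{2d}+Kd^{1/4}\right\rceil ,
\]
where $K$ is a sufficiently large absolute constant.

\begin{theorem}
\label{thm:col}
Assume the random CSP hypothesis, and let $d$ be a sufficiently large constant. If $k\ge k_d$, then no polynomial-time algorithm refutes $k$-colorability in $G_{n,d}$. If the hypothesis holds for algorithms running in subexponential time, then no algorithm running in time $2^{o(n)}$ does so.
\end{theorem}

\noindent In terms of the degree, the condition $k \ge k_d$ reads
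\[
d\le \left(\tfrac12-O(k^{-1/2})\right)d_\KS \, .
\]
Under the hypothesis, then, no efficient algorithm improves the bound~\eqref{eq:hoffman} by more than a factor $2\sqrt2+o_d(1)$. Nor can one certify that $G_{n,d}$ has no independent set of size $n/k_d$, since that would refute $k_d$-colorability. For partitions we obtain the following.

\begin{theorem}
\label{thm:cut}
Assume the random CSP hypothesis, and let $k\ge2$ and $0\le\tau<1$. No polynomial-time algorithm refutes the existence of a good partition in $G_{n,d}$ in either of these cases:
\begin{enumerate}
\item $d\le d_\KS/3$, and $d$ exceeds an absolute constant;
\item $d\le(1/2-\delta)\,d_\KS$ for some $\delta>0$, and $d$ is sufficiently large in terms of $k$ and $\delta$.
\end{enumerate}
The statement about time $2^{o(n)}$ in Theorem~\ref{thm:col} holds here as well.
\end{theorem}

Both theorems follow from one unconditional reduction, Theorem~\ref{thm:reduction} below. They fall short of the conjecture in~\cite{bkm} by a factor of two in the degree for colorings, and by a factor of at most three for partitions. They are also statements about refutation only. We make no claim about detection or reconstruction in the planted model.

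\medskip
\textbf{Related work.} Most of the evidence that refutation is hard consists of lower bounds against particular algorithms. The analysis of $\vartheta$ in~\cite{bkm} was extended to irregular graphs by Banks and Trevisan~\cite{banks-trevisan}. Higher-degree sum-of-squares lower bounds are known for cuts in random regular graphs~\cite{mrx}, for independent sets in sparse random graphs~\cite{jprtx,kpx}, and for colorings of dense random graphs~\cite{potechin-xu}.

The closest work in its aims is that of Bandeira, Banks, Kunisky, Moore and Wein~\cite{bbkmw}. They describe a quiet way to plant a coloring or a cut in a regular graph, and give several kinds of evidence that it cannot be detected. Kunisky and Yu~\cite{kunisky-yu} derive the hardness of various certification problems from the conjecture that noisy random lifts of Ramanujan graphs cannot be told apart from $G_{n,d}$; see~\cite{yu} for recent evidence. These approaches predict, and in some cases conditionally attain, the spectral threshold itself, which we do not reach. However, what they assume is already the hardness of detecting a planted structure in $G_{n,d}$, up to that same threshold. Here the threshold is a consequence of the reduction.

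Feige~\cite{feige} and Barak, Kindler and Steurer~\cite{bks} used hypotheses about random CSPs to prove hardness of approximation. Such reductions may output highly structured instances, while ours must output a random graph. In this respect it resembles the average-case reductions from planted clique, such as~\cite{bbh}. Using constraints as vertices goes back to Feige, Goldwasser, Lov\'asz, Safra and Szegedy~\cite{fglss}, and replacing the resulting complete bipartite graphs by sparse random ones goes back to Trevisan~\cite{trevisan}. Our graph differs from theirs in that each vertex acts both as a constraint and as a variable. Pairwise independence as a source of hardness is due to Austrin and Mossel~\cite{austrin-mossel}.

\section{Colorings, Partitions, and Random CSPs}

\subsection{Background on random CSPs}
\label{sec:background}

Let $\Sigma$ be a finite abelian group and let $P\subseteq\Sigma^r$ be a predicate. Given variables $x_1,\ldots,x_N$ with values in $\Sigma$, a \emph{literal} is a pair $(i,s)\in[N]\times\Sigma$, and its value is $x_i+s$. Under any assignment, each element of $\Sigma$ is the value of exactly $N$ literals. A \emph{constraint} is an $r$-tuple of literals, and it is satisfied if their values form an element of $P$. An \emph{instance} is a list of constraints. It is \emph{$(1-\eta)$-satisfiable} if some assignment violates at most a fraction $\eta$ of them. A \emph{random instance of density $\Delta$} has $\Delta N$ constraints, all of whose literals are independent and uniform.

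We say that $P$ \emph{supports a pairwise independent distribution} if there is a random element of $P$ any two of whose coordinates are uniformly distributed on $\Sigma^2$. We use the following part of the hypothesis of~\cite{bks}, stated for general alphabets and randomized algorithms.

\begin{hypothesis}
Suppose $P$ supports a pairwise independent distribution, and fix $\eta>0$ and a positive integer $\Delta$. There is no randomized polynomial-time algorithm that, for all large $N$, accepts a random instance of density $\Delta$ with probability at least $2/3$, and accepts every $(1-\eta)$-satisfiable instance with probability at most $1/3$.
\end{hypothesis}

The subexponential version allows time $2^{o(N)}$. The slack $\eta$ rules out Gaussian elimination. Both versions are supported by sum-of-squares lower bounds of degree linear in $N$~\cite{bck,kmow}.

\subsection{A predicate with two palettes}

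Let $D=\lceil d/2\rceil$, and let $q$ be the least positive integer with $q\,(q-\lceil2\sqrt q\,\rceil)\ge D$. Then
\begin{equation}
\label{eq:q}
q=\sqrt{d/2}+O(d^{1/4}) \qquad\text{and}\qquad D\le q^2\le 2D
\end{equation}
for large $d$. Let $\Sigma=\Z_q\times\Z_q$. We regard $y=(y^{1},y^{2})\in\Sigma$ as a pair of candidate colors, taken from two disjoint palettes of size $q$. Fix a set $Z\subset\Sigma$ of size $\lceil\sqrt q\,\rceil$.

Our predicate has $D+2$ positions: a \emph{center} $0$, \emph{leaves} $1,\ldots,D$, and a \emph{flag} $*$. We put $(y_0,y_1,\ldots,y_D,y_*)$ in $P$ if
\begin{equation}
\label{eq:predicate}
y_0^{1}\notin\{y_1^{1},\ldots,y_D^{1}\}
\qquad\text{or}\qquad
y_0^{2}\notin\{y_1^{2},\ldots,y_D^{2}\}
\qquad\text{or}\qquad
y_*\in Z \, .
\end{equation}
Thus the center must hold a color that no leaf holds, unless the flag excuses it. Some excuse is needed, since under pairwise independence a leaf sometimes holds both colors of the center.

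\begin{lemma}
\label{lem:pairwise}
For sufficiently large $d$, the predicate $P$ supports a pairwise independent distribution.
\end{lemma}

\noindent We prove this in Section~\ref{sec:pairwise}. For comparison, if the positions were fully independent, each color of the center would be held by about $q$ leaves.

\subsection{From constraints to graphs}

Let $L=q^2N$ be the number of literals, and set
\[
C=2D^{20}, \qquad \Delta=Cq^2, \qquad \eta=D^{-2} \, .
\]
The input is an instance of $P$ with $n=\Delta N=CL$ constraints. These constraints will be the vertices of our graph. Write $\lambda_j(v)$ for the literal in position $j$ of constraint $v$. The idea is to join $v$, for each leaf $j$, to a random constraint whose center is $\lambda_j(v)$.

\emph{Balancing.} We first make every literal occur exactly $C$ times in every position, treating the positions independently. For each literal that occurs more than $C$ times, erase a uniformly random set of its occurrences so that $C$ remain. Then fill the blanks with the missing occurrences of the other literals, in uniformly random order. From now on $\lambda_j$ refers to the balanced instance. Let
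\[
V_\ell=\{v:\lambda_0(v)=\ell\}
\]
be the set of $C$ vertices whose center is $\ell$.

\emph{Matching.} Independently for each leaf $j$ and each literal $\ell$, choose a uniformly random bijection from $\{v:\lambda_j(v)=\ell\}$ to $V_\ell$. For each $j$ these form a permutation $\pi_j$ of the vertices with
\begin{equation}
\label{eq:match}
\lambda_0(\pi_j(v))=\lambda_j(v) \, .
\end{equation}
Let $H$ be the $2D$-regular multigraph with edges $\{v,\pi_j(v)\}$. If $d$ is even, let $G=H$.

If $d$ is odd, we obtain $G$ by replacing the edges of $\pi_D$ with a perfect matching. List the cycles of $\pi_D$ in random order, each from a random starting point, and pair the first vertex of the list with the second, the third with the fourth, and so on. Call a pair \emph{stray} if it straddles two cycles. Every other edge of $G$ is an edge of $H$.

\emph{Testing.} For distinct positions $i,j$, define the $L\times L$ matrix
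\[
M_{ij}(\ell,\ell')=\#\{v:\lambda_i(v)=\ell,\ \lambda_j(v)=\ell'\} \, .
\]
For a set $W$ of vertices, let $a(W)=\#\{(v,j): v\in W,\ \pi_j(v)\in W\}$ be the number of edges of $H$ inside $W$. Write $\J$ for the all-ones matrix and $\|\cdot\|$ for the operator norm. The reduction outputs $G$ if all of the following hold, and otherwise outputs nothing.
\begin{itemize}
\item[(T1)] Balancing changed at most $n/D^3$ constraints.
\item[(T2)] $\|M_{ij}-(C/L)\J\|\le C/D^2$ for all distinct positions $i,j$.
\item[(T3)] $a(W)\le2|W|$ for every $W$ that is connected in $H$ and has $|W|\le\ln n$.
\item[(T4)] $\pi_D$ has at most $\sqrt n$ cycles.
\item[(T5)] $G$ is simple.
\end{itemize}
A graph of maximum degree $b$ has at most $n(\e b)^w$ connected sets of size $w$, and they can be enumerated efficiently. So all the tests take polynomial time.

\begin{theorem}
\label{thm:reduction}
Let $d$ be a sufficiently large constant. The reduction has the following properties.
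\begin{enumerate}
\item[(a)] Suppose that $G_{n,d}$ lies in a set $\mathcal A_n$ of graphs with positive probability. Then on a random instance, the reduction outputs a graph in $\mathcal A_n$ with positive probability.
\item[(b)] For large $n$, on every $(1-\eta)$-satisfiable instance, the probability that it outputs a graph which is not $k_d$-colorable is at most $1/n$.
\end{enumerate}
\end{theorem}

\subsection{Random and nearly satisfiable instances}

Part (a) rests on the fact that the literals of a random instance leave no trace in the graph.

\begin{lemma}
\label{lem:null}
On a random instance, $\pi_1,\ldots,\pi_D$ are independent uniform permutations. If $d$ is odd, the perfect matching is uniform and independent of $\pi_1,\ldots,\pi_{D-1}$. Tests \textup{(T1)--(T4)} pass with high probability.
\end{lemma}

\noindent The proof is in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:reduction}\textup{(a)}]
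We use the following known fact; see~\cite{gjkw} and~\cite[Section~4]{wormald}. Fix $d\ge4$, and take the union of the edges of $\lfloor d/2\rfloor$ independent uniform permutations, together with an independent uniform perfect matching if $d$ is odd. This multigraph is simple with positive probability. Conditioned on being simple it is contiguous to $G_{n,d}$, meaning that the same sequences of events have probability tending to zero in the two models.

By Lemma~\ref{lem:null}, this multigraph has the law of $G$. So with positive probability $G$ is simple and lies in $\mathcal A_n$. The other tests fail with probability $o(1)$.
\end{proof}

For part (b), the predicate will color most vertices, and we must color the rest with few additional colors. The instance is now arbitrary, so we can rely only on the tests and on the randomness of the bijections. For a set $W$ of vertices, define
\[
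\rho_W(\ell)=\frac{|W\cap V_\ell|}{C}
\qquad\text{and}\qquad
\mu(W)=\sum_{v\in W}\sum_{j=1}^D\rho_W(\lambda_j(v)) \, .
\]
Given the balanced instance, $\mu(W)$ is the expectation of $a(W)$. The next lemma is also proved in the Appendix.

\begin{lemma}
\label{lem:sparse}
Fix any balanced instance, and let $B=\log_2(2\e DC)+3=O(\log d)$. For large $n$, with probability at least $1-1/n$, either \textup{(T3)} fails or
\begin{equation}
\label{eq:sparse}
a(W)\le6\mu(W)+B|W| \qquad\text{for every set $W$ of vertices.}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}\textup{(b)}]
By Lemma~\ref{lem:sparse}, it suffices to color $G$ when all the tests pass and~\eqref{eq:sparse} holds. Fix an assignment that violates at most $\eta n$ of the original constraints. Let $y_j(v)$ be the value it gives to $\lambda_j(v)$.

We first show that the set $F=\{v:y_*(v)\in Z\}$ of flagged vertices is evenly spread among the sets $V_\ell$. Let $\phi=|Z|/q^2$, and let $z$ be the indicator vector of the $\phi L$ literals whose values lie in $Z$. Then $\rho_F=M_{0*}z/C$, so (T2) gives
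\[
\sum_\ell(\rho_F(\ell)-\phi)^2\le D^{-4}\phi L \, .
\]
Call $\ell$ \emph{heavy} if $\rho_F(\ell)>2\phi$. By~\eqref{eq:q}, the fraction of heavy literals is at most $D^{-4}/\phi\le2D^{-3}$.

Let $U_1$ consist of the vertices whose balanced constraints are violated, the vertices with heavy centers, and the endpoints of stray pairs. By (T1) and (T4),
\[
|U_1|\le\left(D^{-2}+D^{-3}+2D^{-3}\right)n+2\sqrt n\le 2n/D^2 \, .
\]
Let $U_2=F\setminus U_1$, and let $U_0$ be the set of remaining vertices. We color these three sets with disjoint sets of colors.

\emph{The set $U_0$.} Each $v\in U_0$ satisfies~\eqref{eq:predicate} and is not flagged. So there is an $i\in\{1,2\}$ such that $y_0^i(v)\ne y_j^i(v)$ for every leaf $j$. Give $v$ the color $(i,y_0^i(v))$. An edge inside $U_0$ has the form $\{v,u\}$ with $u=\pi_j(v)$, and then $y_0(u)=y_j(v)$ by~\eqref{eq:match}. If $u$ uses the same palette $i$ as $v$, its color is $(i,y_j^i(v))$, which differs from that of $v$. Hence this is a proper coloring with $2q$ colors.

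\emph{The set $U_2$.} If $W\subseteq U_2$, then $\rho_W\le2\phi$ everywhere. Therefore
\begin{equation}
\label{eq:u2}
\mu(W)\le2\phi D|W|\le2\lceil\sqrt q\,\rceil\,|W| \, .
\end{equation}

\emph{The set $U_1$.} Let $W\subseteq U_1$, and write $\rho=\rho_W$ and $h(v)=\sum_{j=1}^D\rho(\lambda_j(v))$. Since $0\le\rho\le1$,
\[
h(v)\le1+h(v)^2-h(v)\le1+\sum_{i\ne j}\rho(\lambda_i(v))\,\rho(\lambda_j(v)) \, ,
\]
where $i$ and $j$ range over the leaves. Sum over $v\in W$, and extend the sum of the last term to all vertices. We have $\sum_\ell\rho(\ell)^2\le\sum_\ell\rho(\ell)=|W|/C$, so (T2) gives
\begin{equation}
\label{eq:u1}
\mu(W)\le|W|+\sum_{i\ne j}\rho^{\mathsf T}M_{ij}\,\rho
\le|W|+D^2\left(\frac{|W|^2}{n}+\frac{|W|}{D^2}\right)\le4|W| \, .
\end{equation}

The stray pairs form a matching, so $G$ has at most $a(W)+|W|/2$ edges inside any set $W$. By~\eqref{eq:sparse}, \eqref{eq:u2} and~\eqref{eq:u1}, every subset of $U_2$ has average degree $O(\sqrt q)$, and every subset of $U_1$ has average degree $O(\log d)$. Removing vertices of minimum degree one at a time and coloring them in reverse order, we color $U_2$ with $O(\sqrt q)$ colors and $U_1$ with $O(\log d)$ colors. Altogether,
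\[
\chi(G)\le2q+O(\sqrt q)+O(\log d)=\sqrt{2d}+O(d^{1/4}) \, ,
\]
with absolute implied constants. This is at most $k_d$ when $K$ is large enough.
\end{proof}

\subsection{Hardness of refutation}

\begin{proof}[Proof of Theorem~\ref{thm:col}]
Suppose an algorithm refutes $k$-colorability in $G_{n,d}$, where $k\ge k_d$. For some $c_0>0$, the set $\mathcal A_n$ of graphs that it accepts with probability at least $c_0$ contains $G_{n,d}$ with positive probability. Given an instance of $P$ of density $\Delta$, run the reduction, and accept if it outputs a graph that the algorithm accepts. By Theorem~\ref{thm:reduction}, for large $N$ we accept a random instance with probability at least some constant $c>0$, and any $(1-\eta)$-satisfiable instance with probability at most $2/n$.

Choose a constant $T$ with $(1-c)^T\le1/3$. Given an instance of density $T\Delta$, cut it into $T$ instances of density $\Delta$, and accept if any of them is accepted. The parts of a random instance are independent, so we accept it with probability at least $2/3$. If the instance is $(1-\eta/T)$-satisfiable, every part is $(1-\eta)$-satisfiable, and we accept with probability at most $2T/n\le1/3$. By Lemma~\ref{lem:pairwise}, this contradicts the hypothesis. Since $n=\Delta N$, a running time of $2^{o(n)}$ becomes $2^{o(N)}$, which gives the second statement.
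\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
By Theorem~\ref{thm:col}, it is enough to show that every $k_d$-colorable graph has a good partition. This is clear if $k\ge k_d$. Otherwise, let $b$ be the remainder of $k_d$ modulo $k$. Divide the colors at random into $k$ groups whose sizes differ by at most one. The squares of these sizes sum to $(k_d^2+b(k-b))/k$. Hence each edge falls within a group with probability
\[
\frac1k\left(1-(1-\epsilon)\frac{k-1}{k_d-1}\right),
\qquad\text{where}\quad
\epsilon=\frac{b(k-b)}{(k-1)k_d} \, .
\]
By~\eqref{eq:ks}, a good partition therefore exists whenever
\begin{equation}
\label{eq:merge}
k_d-1\le(1-\epsilon)\sqrt{d_\KS-1} \, .
\end{equation}
We have $\epsilon\le k/(2k_d)$, which tends to zero as $d\to\infty$ with $k$ fixed. This proves case (2). Since $k_d\ge k+b$, we also have $\epsilon\le(3-2\sqrt2)\,k/(k-1)$, which is less than $0.18$ for $k\ge22$. So for large $d$ we have $\epsilon<0.18$ for every $k$. As $0.82\sqrt3>\sqrt2$, inequality~\eqref{eq:merge} holds in case (1).
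\end{proof}

\section{Constructing a Pairwise Independent Distribution}
\label{sec:pairwise}

It remains to prove Lemma~\ref{lem:pairwise}. The idea is to toss a coin to choose a palette. In that palette no leaf holds the color of the center, and in the other palette twice the usual number do. These two biases cancel. Spreading the remaining colors evenly among the leaves then offsets the correlation that the coin creates between them. Some small corrections make all the probabilities exact.

Set
\[
R=q-\lceil2\sqrt q\,\rceil, \qquad m=qR, \qquad g=\lceil q^{3/2}\rceil, \qquad f=\frac{R}{qg}\le q^{-3/2} \, .
\]
By the choice of $q$ we have $m\ge D$. We will construct the distribution with $m$ leaves, since discarding leaves preserves both~\eqref{eq:predicate} and pairwise independence. All asymptotics in this section are as $q\to\infty$.

\medskip
\emph{Symmetrization.} Give the center the value $(0,0)$, and suppose that the leaves receive random values in $\Sigma$. Shuffle the leaves uniformly. Then apply an independent uniform permutation of $\Z_q$ to each of the two palettes, acting on the center and all the leaves at once.

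The joint law of any two of these positions is now invariant under $S_q\times S_q$. It is thus determined by the probabilities that they agree in the first palette, in the second, and in both. It is uniform exactly when these are $1/q$, $1/q$ and $1/q^2$.

Before symmetrizing, let $n^i_c$ be the number of leaves with color $c$ in palette $i$, and let $n_{00}$ be the number with value $(0,0)$. Let $Y$ be the number of ordered pairs of distinct leaves with equal values, and let
\[
X^i=\sum_{c\in\Z_q}(n^i_c-R)^2 \, .
\]
The number of ordered pairs of distinct leaves that agree in palette $i$ is $X^i+qR^2-m$. So the center and the leaves will be pairwise independent provided that, for $i=1,2$,
\begin{align}
\E\, n^i_0&=R \quad\text{and}\quad \E\, n_{00}=R/q \, , \label{eq:c1}\\
\E X^i&=R(q-1) \, , \label{eq:c2}\\
\E Y&=m(m-1)/q^2 \, . \label{eq:c3}
\end{align}
We meet these conditions in turn.

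\medskip
\emph{The center and a leaf.} Choose one of four states according to the following table.
\[
\begin{array}{c|c|ccc}
\text{state} & \text{probability} & n^1_0 & n^2_0 & n_{00}\\ \hline
\mathsf A_1 & (1-1/q)/2 & 0 & 2R & 0\\
\mathsf A_2 & (1-1/q)/2 & 2R & 0 & 0\\
\mathsf B & 1/q-f & 0 & 0 & 0\\
\mathsf E & f & g & g & g
\end{array}
\]
In each palette, the counts of the $q-1$ nonzero colors are taken to be as equal as possible. We decide later how the colors from the two palettes are paired. Since $fg=R/q$, condition~\eqref{eq:c1} holds. In every state but $\mathsf E$, the center holds a color that no leaf holds.

\medskip
\emph{Two leaves in one palette.} If the nonzero counts were exactly equal, each would differ from $R$ by $|n^i_0-R|/(q-1)$. Rounding them to integers adds at most $q/4$ to $X^i$, so
\[
X^i=\frac{q}{q-1}\,(n^i_0-R)^2+O(q) \, .
\]
Outside state $\mathsf E$ we have $|n^i_0-R|=R$. Using $fg^2=q^{3/2}+O(q)$, we find
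\[
\E X^i=\frac{q}{q-1}\left((1-f)R^2+f(g-R)^2\right)+O(q)=R^2+q^{3/2}+O(q) \, .
\]
The target in~\eqref{eq:c2} is $R(q-1)=R^2+2q^{3/2}+O(q)$. We are therefore short by $q^{3/2}+O(q)$, and by the same amount in both palettes.

Introduce a fifth state $\mathsf B'$, in which every leaf has the value $(1,1)$. In this state $X^i=m^2-qR^2=\Theta(q^4)$, whereas $X^i=O(q^2)$ in state $\mathsf B$. Moving a suitable probability $\beta=O(q^{-5/2})$ from $\mathsf B$ to $\mathsf B'$ makes~\eqref{eq:c2} hold exactly. This is possible because $\mathsf B$ has probability at least $1/(2q)$, and it does not affect~\eqref{eq:c1}.

\medskip
\emph{Two leaves in both palettes.} We describe two ways to pair the colors. Both have the counts $n^i_c$ and $n_{00}$ fixed above, so any mixture of them preserves~\eqref{eq:c1} and~\eqref{eq:c2}. Identify $\Z_q$ with $\{0,\ldots,q-1\}$ and order the leaves.

In the \emph{aligned} pairing, the colors of both palettes are assigned in nondecreasing order. At most $2q$ distinct values occur, so by Cauchy--Schwarz
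\[
Y\ge\frac{m^2}{2q}-m=\Omega(q^3)
\]
in every state.

The \emph{crossed} pairing is defined as follows in states $\mathsf A_1$, $\mathsf B$ and $\mathsf E$. Set aside the $n_{00}$ leaves with value $(0,0)$. On the others, let the first color run cyclically through $1,\ldots,q-1$, and assign the second color in nondecreasing order. In state $\mathsf A_2$, exchange the roles of the palettes. In state $\mathsf B'$ there is nothing to choose.

A nonzero second color occupies at most $\lceil m/(q-1)\rceil\le R+1\le q-1$ consecutive leaves, so these leaves have distinct first colors. In state $\mathsf A_1$, the second color $0$ occupies $2R\le2(q-1)$ consecutive leaves, and each of them shares its value with at most one other. Thus the crossed pairing has
\[
\E Y\le2R+fg^2+\beta m^2=O(q^{3/2}) \, .
\]
The target in~\eqref{eq:c3} is $\Theta(q^2)$, which lies between these two expectations. Hence some mixture of the two pairings satisfies~\eqref{eq:c3} exactly.

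\medskip
\emph{The flag.} Since $f\le|Z|/q^2$, we can couple a uniform $y_*\in\Sigma$ with the state so that $y_*\in Z$ whenever the state is $\mathsf E$. We do this independently of the permutations used in the symmetrization, which do not act on the flag. These permutations make each of the other positions uniform conditionally on $y_*$. All the positions are therefore pairwise independent, and~\eqref{eq:predicate} always holds. This completes the proof of Lemma~\ref{lem:pairwise}. \qed

\medskip
We close by noting that this predicate cannot accommodate substantially more leaves. With $m$ pairwise independent leaves, the color counts in either palette satisfy $\E\sum_c(n^i_c-m/q)^2\le m$. The number of leaves that share the color of the center has mean $m/q$, and hence variance at most $m$. In one of the palettes this number must vanish with probability at least $1/2-o(1)$, so its variance is at least $(1-o(1))(m/q)^2$. It follows that $m\le(1+o(1))q^2$. A different construction would thus be needed to reach the Kesten--Stigum threshold itself, or the spectral threshold beyond it. We leave open whether the random CSP hypothesis implies hardness there.

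\appendix

\section{Proof of Lemma~\ref{lem:null}}

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable~\cite{hoeffding}. So if $X$ is a sum of independent hypergeometric variables and $\E X=\mu>0$, the Chernoff bounds give
\begin{equation}
\label{eq:chernoff}
\Pr[X\ge t]\le\left(\frac{\e\mu}{t}\right)^{t}
\qquad\text{and}\qquad
\Pr[\,|X-\mu|\ge t\,]\le2\exp\left(-\frac t2\ln\left(1+\frac t\mu\right)\right)
\end{equation}
for all $t>0$.

\emph{The law of the graph.} In a random instance, the columns $(\lambda_j(v))_{v}$ are independent, and the law of each is invariant under permutations of the constraints. Balancing preserves both properties. The balanced columns are therefore independent, and each is uniform among the $n!/(C!)^L$ balanced words.

Condition on $\lambda_0$ and fix a permutation $\pi$. We have $\pi_j=\pi$ exactly when $\lambda_j=\lambda_0\circ\pi$ and the $L$ bijections agree with $\pi$. This has probability
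\[
\frac{(C!)^L}{n!}\cdot\frac1{(C!)^{L}}=\frac1{n!} \, ,
\]
independently for each $j$. When $d$ is odd, the perfect matching depends only on $\pi_D$ and fresh randomness. Its law is invariant under relabeling the vertices, so it is uniform.

\emph{Test \textup{(T1)}.} In each position, the number of occurrences of a literal is binomial with mean $C$ and variance at most $C$. The expected total number of erased entries is thus at most $(D+2)L\sqrt C\le n/D^{8}$. Changing one literal of the input changes this number by at most one. By the bounded differences inequality, it is at most $n/D^3$ with high probability.

\emph{Test \textup{(T2)}.} Fix $i\ne j$ and let $E=M_{ij}-(C/L)\J$. We claim that with high probability
\begin{equation}
\label{eq:disc}
|\mathbf 1_S^{\mathsf T}E\,\mathbf 1_T|\le C^{7/8}\sqrt{|S||T|}
\end{equation}
for all nonempty sets $S,T$ of literals. Let $s\le t$ be the smaller and the larger of their sizes. The variable $\mathbf 1_S^{\mathsf T}M_{ij}\mathbf 1_T$ is hypergeometric with mean $\mu=Cst/L$. Both it and its mean lie in $[0,Cs]$, so~\eqref{eq:disc} always holds if $t\ge C^{1/4}s$.

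Otherwise, the right side of~\eqref{eq:disc} is at least $C^{3/4}t$, and $\mu\le Ct^2/L$. By~\eqref{eq:chernoff}, the probability of failure is at most
\[
2\exp\left(-\frac{C^{3/4}t}{2}\ln\left(1+\frac{C^{-1/4}L}{t}\right)\right)
\le2\exp\left(-\frac{\sqrt C\,t}{2}\ln\left(1+\frac Lt\right)\right)
\le2\left(\frac{\e L}{t}\right)^{-\sqrt C\,t/4} .
\]
Here we used the concavity of the logarithm and the inequality $(1+x)^2\ge\e x$. At most $2(\e L/t)^{2t}$ pairs $S,T$ have larger size $t$. The total probability of failure is therefore at most $4\sum_{t=1}^L(\e L/t)^{-t}=o(1)$, which proves the claim.

Now we apply a lemma of Bilu and Linial~\cite[Lemma~3.3]{bilu-linial}. Let $A$ be a real symmetric matrix with zero diagonal whose rows have $\ell_1$ norm at most $b$, and let $0<\alpha\le b$. If $|u^{\mathsf T}Av|\le\alpha\|u\|\|v\|$ for all $0/1$ vectors $u,v$ with disjoint supports, then $\|A\|=O(\alpha(1+\log(b/\alpha)))$. By~\eqref{eq:disc} and Cauchy--Schwarz, this applies to
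\[
A=\begin{pmatrix}0&E\\E^{\mathsf T}&0\end{pmatrix}
\]
with $b=2C$ and $\alpha=C^{7/8}$. For large $d$ we obtain $\|E\|=O(C^{7/8}\log C)\le C^{9/10}\le C/D^2$. There are only a constant number of pairs $i,j$.

\emph{Test \textup{(T3)}.} For a fixed set $W$ of size $w$, the variable $a(W)$ is a sum of $D$ independent hypergeometric variables with total mean $Dw^2/n$. By~\eqref{eq:chernoff}, the test fails with probability at most
\[
\sum_{1\le w\le\ln n}\left(\frac{\e n}{w}\right)^w\left(\frac{\e Dw}{2n}\right)^{2w}
=\sum_{1\le w\le\ln n}\left(\frac{\e^3D^2w}{4n}\right)^w=o(1) \, .
\]

\emph{Test \textup{(T4)}.} A uniform permutation has at most $1+\ln n$ cycles in expectation, so this follows from Markov's inequality. \qed

\section{Proof of Lemma~\ref{lem:sparse}}

Let $H^+$ be the graph of all possible edges, in which $v$ is joined to every vertex of $V_{\lambda_j(v)}$ for every leaf $j$. It is determined by the balanced instance, and its maximum degree is at most $2DC$. It therefore has at most $n(2\e DC)^w$ connected sets of size $w$.

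For a fixed set $W$, the variable $a(W)$ is a sum of independent hypergeometric variables, one for each bijection, and its mean is $\mu(W)$. If $\mu(W)=0$ then $a(W)=0$. Otherwise~\eqref{eq:chernoff} gives $\Pr[a(W)\ge t]\le2^{-t}$ for $t\ge6\mu(W)$. In either case, $W$ violates~\eqref{eq:sparse} with probability at most $2^{-B|W|}$. So the probability that~\eqref{eq:sparse} fails for some set that is connected in $H^+$ and has more than $\ln n$ vertices is at most
\[
\sum_{w>\ln n}n\,(2\e DC)^w\,2^{-Bw}=n\sum_{w>\ln n}8^{-w}\le\frac87\,n^{1-\ln8}\le\frac1n
\]
for large $n$.

Suppose that this does not happen, and that (T3) passes. Then~\eqref{eq:sparse} holds for every set that is connected in $H$: for the large ones because they are connected in $H^+$, and for the small ones because $B\ge2$. Finally, let $W$ be arbitrary, and let $W_1,\ldots,W_r$ be the components of the subgraph of $H$ that it induces. Then $a(W)=\sum_ia(W_i)$. Moreover $\sum_i\mu(W_i)\le\mu(W)$, since $\rho_{W_i}\le\rho_W$. Summing~\eqref{eq:sparse} over the components gives~\eqref{eq:sparse} for $W$. \qed

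\end{document}
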